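\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\Ladv}{\mathcal{L}_{\mathrm{Adv}}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert_2}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}

\title{Implicit Bias of Adversarial Training with Large Step Sizes:\\
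A Short Proof via Perceptron Cycling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Adversarial Training} (AT) fits a model to worst-case perturbations of
its data. Feng and Paudice recently determined its \emph{implicit bias} for
$\ell_\infty$-adversarial logistic regression on robustly separable data:
\emph{Gradient Descent} (GD) with any constant step size approaches the robust
max-margin direction at the rate $\ln\ln t/\ln t$. We give a short,
self-contained proof of their theorem under the same hypotheses. It rests on
two observations: (i) up to a bounded error, the component of GD orthogonal to
the limit direction moves like a perceptron with a threshold of order
$\ln\ln t$, and (ii) such a perceptron stays within a constant multiple of its
threshold. The second is a form of the classical perceptron cycling theorem,
which we prove directly. The argument needs no comparison points, no support
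vectors and no estimate of the loss. It also yields a bound that is linear in
the step size.
\end{abstract}

\section{Introduction}

\emph{Adversarial training} (AT) \citep{goodfellow,madry} charges each example
the largest loss that a small perturbation of it can cause. For a linear model
with logistic loss and $\ell_\infty$ perturbations, this largest loss has a
closed form. If the data stay separable under all perturbations, the objective
has no minimizer and the iterates of \emph{Gradient Descent} (GD) diverge.
Their limiting direction, called the \emph{implicit bias}, is the classifier
that training produces.

\citet{li} identified this direction for sufficiently small step sizes.
\citet[Theorem~3.1]{feng} removed the restriction on the step size and
obtained the rate $\CO(\ln\ln t/\ln t)$, which they also showed to be optimal.
Almost all of the work in their theorem goes into one estimate: the component
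$\br_t$ of the iterate orthogonal to the limit direction has norm
$\CO(\ln\ln t)$.

Their proof of this estimate, the only one we know, has four stages
\citep[Appendices~B.1--B.4]{feng}. A first family of comparison points gives
$\nm{\br_t}=\CO(\sqrt{\ln t})$, and from this a decay rate for the loss and
square-summability of the steps. A subsequence argument on polyhedral cones
then produces approximate minimizers of an exponential loss on the robust
support vectors. These define a second family of comparison points, whose
excess loss after a burn-in time is split into three separately bounded sums.
A second distance recursion concludes. In this paper, we replace the four
stages by one truncation and one elementary lemma about finite sets of vectors.

\subsection{Our Contributions}

\paragraph{A Short Proof of the Implicit Bias Rate.}
We prove all three parts of the theorem of Feng and Paudice, for every robustly
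separable dataset and every constant step size (Theorem~\ref{thm:main}). Each
update of $\br_t$ is a nonnegative combination of vectors from a fixed finite
set. Up to time $T$, the terms whose vector has inner product with $\br_t$
above $\ln\ln T+\CO(1)$ carry bounded total weight. Deleting them leaves a
perceptron-type sequence. The complete proof, including its lemmas, takes
about two pages and invokes no outside result.

\paragraph{A Direct Proof of Perceptron Cycling.}
The boundedness of perceptron sequences is classical, but quoting it would
conceal part of the work. We prove the version we need
(Lemma~\ref{lem:cycling}) by reading the sequence backward from its point of
largest norm. No induction on the dimension and no construction of an
invariant set is required.

\paragraph{Dependence on the Step Size.}
The proof gives $\nm{\br_t}\le K\ln\ln t+C(1+\eta)$, where $\eta$ is the step
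size and $K,C$ do not depend on $\eta$. For fixed data, the constant produced
by the earlier proof grows like $e^{\Omega(\eta^2)}$.

\subsection{Related Works}

\paragraph{Implicit Bias of Logistic Regression.}
For standard training with small steps, convergence to the max-margin direction
is due to \citet{soudry} and \citet{ji}; a residual of order $\ln\ln t$ on
degenerate data already appears in the former. \citet{wu} allowed every
constant step size under non-degeneracy assumptions. For AT, \citet{li}
obtained the rate $\CO(1/\sqrt{\ln t})$ with small steps. The closest work is
\citet{feng}, whose theorem we reprove. Its two easy parts, the growth along
the limit direction and the final normalization, are handled here essentially
as they are there. The growth argument goes back to \citet{wu}.

\paragraph{Perceptron Cycling.}
The cycling theorem says that a sequence $\bp_{t+1}=\bp_t+\ba_t$ is bounded if
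the $\ba_t$ come from a finite set and $\ip{\ba_t}{\bp_t}\le0$. It was proved
by \citet{block}, following work of Efron and of \citet{minsky}.
\citet{amaldi} allowed variable step lengths and gave explicit bounds.
\citet{harks} constructed invariant polytopes for approximately greedy rules,
with bounds linear in the tolerance. \citet{gelfand} applied the theorem to
herding. Lemma~\ref{lem:cycling} is a variant of these results, and we claim
no novelty for its statement. Its proof uses Carath\'eodory's reduction, with a
constant of the kind found in the error bound of \citet{hoffman}. It also
counts the distinct vectors available in a time window, a device familiar from
the study of products of projections (see, e.g., \citealp{gunturk}).

\paragraph{Large Step Sizes.}
\citet{tyurin} related logistic GD to a batch perceptron in the limit
$\eta\to\infty$. Our reduction holds at every fixed $\eta$ and concerns only
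the orthogonal component. To bound the length of the oscillatory phase of
standard training, \citet{wen} also project the dynamics and treat samples of
negligible weight as an additive error. We are not aware of an earlier use of
the cycling theorem to obtain an implicit bias rate.

\section{Preliminaries}\label{sec:pre}

\subsection{Adversarial Linear Logistic Regression}

Fix examples $(\bx_i,y_i)\in\BR^d\times\{\pm1\}$ for $i\in[N]$, and a radius
$c\ge0$. The robust margin of example $i$ and the training objective are
\[
m_i(\bw):=\min_{\lVert\boldsymbol\delta\rVert_\infty\le c}
y_i\ip{\bx_i+\boldsymbol\delta}{\bw}
=y_i\ip{\bx_i}{\bw}-c\lVert\bw\rVert_1,
\qquad
\Ladv(\bw):=\sum_{i=1}^N\ln\bigl(1+e^{-m_i(\bw)}\bigr).
\]
As in \citet{feng}, the subgradient of $\lVert\bw\rVert_1$ is taken to be the
coordinatewise sign $\Sign(\bw)$, with $\Sign(0)=0$. Gradient descent on
$\Ladv$ with step size $\eta>0$ is then
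\begin{equation}\label{equ:gd}\tag{GD}
\begin{gathered}
\bw_{t+1}=\bw_t+\eta\sum_{i=1}^N\lambda_{i,t}\,\bz_{i,t},\\
\bz_{i,t}:=y_i\bx_i-c\Sign(\bw_t),\qquad
\lambda_{i,t}:=\frac{1}{1+e^{m_i(\bw_t)}}\in(0,1).
\end{gathered}
\end{equation}

\begin{defn}
Let $m(\bw):=\min_{i\in[N]}m_i(\bw)$. The \emph{robust maximum margin} is
$\gamma:=\max_{\nm{\bw}=1}m(\bw)$, and the \emph{robust max-margin direction}
$\bu$ is a unit vector attaining it.
\end{defn}

Feng and Paudice write $\gamma_{2,\infty}(c)$ and $\bu_{2,\infty}(c)$ for
these. Their only hypothesis, and ours, is robust linear separability.

\begin{assu}\label{ass:sep}
$\gamma>0$.
\end{assu}

Under this assumption $\bu$ is unique, as \eqref{equ:support} below shows.

\subsection{The Finite Set of Adversarial Examples}

Every vector $\bz_{i,t}$ belongs to the finite set
\[
Z:=\bigl\{y_i\bx_i-c\,\bs:\ i\in[N],\ \bs\in\{-1,0,1\}^d\bigr\}.
\]
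Let $M:=\max_{\bz\in Z}\nm{\bz}$. Since $\ip{\bs}{\bw}\le\lVert\bw\rVert_1$
for all such $\bs$, with equality at $\bs=\Sign(\bw)$, we have
\begin{equation}\label{equ:facts}
m_i(\bw_t)=\ip{\bz_{i,t}}{\bw_t},\qquad
m(\bw)=\min_{\bz\in Z}\ip{\bz}{\bw},\qquad
\ip{\bz}{\bu}\ge\gamma\quad\text{for all }\bz\in Z.
\end{equation}

\section{Implicit Bias of Adversarial Logistic Regression}\label{sec:ib}

This section states the theorem and outlines the argument. The full proof is
in Appendices~\ref{app:back} and~\ref{app:proof}. Let $P$ be the orthogonal
projection onto $\bu^\perp$, and write
\[
\bw_t=v_t\bu+\br_t,\qquad v_t:=\ip{\bw_t}{\bu},\qquad \br_t:=P\bw_t.
\]

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass:sep} holds. There are $K,C>0$, depending only on
the dataset and $c$, such that for every $\eta>0$ the iterates of
\eqref{equ:gd} started at $\bw_0=\bzero$ satisfy the following.
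\begin{enumerate}[label=\textnormal{(\roman*)}]
\item\label{itm:v} For $t\ge0$,
$\displaystyle v_t\ge\frac1\gamma\ln\Bigl(1+\frac{\eta\gamma^2}{2}\,t\Bigr)$.
\item\label{itm:r} For $t\ge3$,
\[
\nm{\br_t}\le K\ln\ln t+C(1+\eta)\le C_{\br}\ln\ln t,
\qquad\text{where } C_{\br}:=K+\frac{C(1+\eta)}{\ln\ln3}.
\]
\item\label{itm:rate} For $t\ge1$,
$\displaystyle\Bigl\lVert\frac{\bw_t}{\nm{\bw_t}}-\bu\Bigr\rVert_2
\le\frac{2\nm{\br_t}}{v_t}$, and the right-hand side is
$\displaystyle\CO\Bigl(\frac{\ln\ln t}{\ln t}\Bigr)$ as $t\to\infty$.
\end{enumerate}
\end{thm}

Three comments are in order. First, this is Theorem~3.1 of \citet{feng}, with
the middle expression in \ref{itm:r} added. Their statement reads $t\ge1$
throughout, but $\ln\ln t$ is positive only for $t\ge3$, and that is the range
in which they prove \ref{itm:r}. They also note that any fixed $\bw_0$ is
allowed; Appendix~\ref{app:init} covers this case.

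Second, both terms of the middle expression are needed. On the two-point
dataset of \citet[Proposition~3.2]{feng}, their computation shows that
$\nm{\br_t}$ increases from $\nm{\br_1}=3\eta/8$ and equals
$4\ln\ln t+\CO_\eta(1)$.

Third, the dependence of our constants on the data is crude. The value of $K$
given by the proof is exponential in $|Z|$, which can be as large as $N3^d$. We
claim no improvement in this respect. The earlier proof leaves this dependence
unquantified.

\paragraph{Proof Overview of Theorem~\ref{thm:main}.}
At every step some example has robust margin at most $\gamma v_t$, and its
weight alone makes $e^{\gamma v_t}$ grow linearly. This is \ref{itm:v}. For
\ref{itm:r}, set $\ba_{i,t}:=P\bz_{i,t}$. Then
\[
\br_{t+1}=\br_t+\eta\sum_{i=1}^N\lambda_{i,t}\ba_{i,t},
\qquad
\lambda_{i,t}\le e^{-\gamma v_t}\,e^{-\ip{\ba_{i,t}}{\br_t}}.
\]
By \ref{itm:v}, the factors $\eta e^{-\gamma v_t}$ sum to $\CO(\ln T)$ over
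$t<T$. Hence the terms with $\ip{\ba_{i,t}}{\br_t}>\ln\ln T+\CO(1)$ have total
weight $\CO(1)$, and deleting them moves the whole trajectory by $\CO(1)$. This
is the source of the double logarithm. The remaining sequence moves along a
vector of the finite set $P(Z)$ only when its inner product with that vector is
at most a threshold $\theta=\ln\ln T+\CO(1)$.

Lemma~\ref{lem:cycling} shows that any such sequence has norm $\CO(\theta)$.
Start at its point of largest norm and go backward in time, recording the
largest inner product of that point with a vector allowed so far. The distance
from that point is at most a constant times the record. A newly allowed vector
can therefore raise the record by at most a constant factor. Each vector raises
it at most once, so the record stays $\CO(\theta)$ all the way back to the
origin. Part \ref{itm:rate} then follows from the triangle inequality.

\section{Conclusion and Future Direction}

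The $\ln\ln t/\ln t$ rate follows from the exponential decay of the logistic
weights and the finiteness of the set of adversarial examples. The proof uses
the attack only through \eqref{equ:facts} and the finiteness of $Z$. It
therefore applies unchanged when the perturbations range over any polytope,
such as an $\ell_1$ ball, and the attack returns a worst-case vertex. It does
not cover $\ell_p$ balls with $1<p<\infty$, which lie outside the theorem
considered here. A cycling lemma for such curved sets would be a natural next
step.

\begin{thebibliography}{99}

\bibitem[Amaldi and Hauser(2005)]{amaldi}
E.~Amaldi and R.~Hauser (2005).
Boundedness theorems for the relaxation method.
\emph{Mathematics of Operations Research}, 30(4):939--955.

\bibitem[Block and Levin(1970)]{block}
H.~D. Block and S.~A. Levin (1970).
On the boundedness of an iterative procedure for solving a system of linear
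inequalities.
\emph{Proceedings of the American Mathematical Society}, 26(2):229--235.

\bibitem[Feng and Paudice(2026)]{feng}
Y.~Feng and A.~Paudice (2026).
Adversarial training with large step sizes: Implicit bias, optimization, and
sharpness. arXiv:2611.08457.

\bibitem[Gelfand et~al.(2010)]{gelfand}
A.~Gelfand, Y.~Chen, L.~van~der Maaten, and M.~Welling (2010).
On herding and the perceptron cycling theorem. In \emph{NeurIPS}.

\bibitem[Goodfellow et~al.(2015)]{goodfellow}
I.~Goodfellow, J.~Shlens, and C.~Szegedy (2015).
Explaining and harnessing adversarial examples. In \emph{ICLR}.

\bibitem[G\"unt\"urk and Thao(2019)]{gunturk}
C.~S. G\"unt\"urk and N.~T. Thao (2019).
Unrestricted iterations of relaxed projections in Hilbert space: Regularity,
absolute convergence, and statistics of displacements. arXiv:1901.07516.

\bibitem[Harks(2026)]{harks}
T.~Harks (2026).
Polyhedral invariance and quantitative bounds for robust greedy dynamics.
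arXiv:2609.18342. Also circulated as \emph{A robust perceptron cycling theorem
and applications}.

\bibitem[Hoffman(1952)]{hoffman}
A.~J. Hoffman (1952).
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49:263--265.

\bibitem[Ji and Telgarsky(2018)]{ji}
Z.~Ji and M.~Telgarsky (2018).
Risk and parameter convergence of logistic regression. arXiv:1803.07300.

\bibitem[Li et~al.(2020)]{li}
Y.~Li, E.~X. Fang, H.~Xu, and T.~Zhao (2020).
Implicit bias of gradient descent based adversarial training on separable data.
In \emph{ICLR}.

\bibitem[Madry et~al.(2018)]{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu (2018).
Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}.

\bibitem[Minsky and Papert(1969)]{minsky}
M.~Minsky and S.~Papert (1969). \emph{Perceptrons}. MIT Press.

\bibitem[Soudry et~al.(2018)]{soudry}
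D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro (2018).
The implicit bias of gradient descent on separable data.
\emph{Journal of Machine Learning Research}, 19(70):1--57.

\bibitem[Tyurin(2025)]{tyurin}
A.~Tyurin (2025).
From logistic regression to the perceptron algorithm: Exploring gradient
descent with large step sizes. In \emph{AAAI}.

\bibitem[Wen et~al.(2026)]{wen}
H.~Wen, K.~Wen, and J.~Teng (2026).
Tight transition time bounds for separable logistic regression at the edge of
stability. arXiv:2610.01459.

\bibitem[Wu et~al.(2023)]{wu}
J.~Wu, V.~Braverman, and J.~D. Lee (2023).
Implicit bias of gradient descent for logistic regression at the edge of
stability. In \emph{NeurIPS}. arXiv:2305.11788.

\end{thebibliography}

\clearpage
\appendix

\section{Background on Finite Sets of Vectors}\label{app:back}

For a finite set $S\subset\BR^d$, let $\cone(S)$ be the set of its nonnegative
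linear combinations, with $\cone(\varnothing)=\{\bzero\}$. Throughout this
appendix, $A\subset\BR^d$ is a finite set of vectors of norm at most $M$. The
first lemma is standard.

\begin{lem}[Carath\'eodory's reduction]\label{lem:cara}
There is $H>0$, depending only on $A$, such that for every $S\subseteq A$,
every $\bx\in\cone(S)$ is a nonnegative combination of $S$ whose coefficients
sum to at most $H\nm{\bx}$.
\end{lem}

\begin{proof}
Write $\bx$ as a nonnegative combination of as few vectors of $S$ as possible.
These vectors are linearly independent: otherwise, subtracting a suitable
multiple of a linear relation among them would make one coefficient zero and
keep the others nonnegative. On the span of a linearly independent set, the sum
of the coefficients is a linear functional. Take $H$ larger than the norms of
these functionals over the finitely many independent subsets of $A$.
\end{proof}

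\begin{lem}[Perceptron cycling]\label{lem:cycling}
Let $\theta>0$, and let $\bp_0=\bzero,\bp_1,\dots,\bp_T\in\BR^d$ satisfy, for
$1\le t\le T$,
\[
\bp_t-\bp_{t-1}\in\cone(A_t),
\qquad\text{where } A_t:=\{\ba\in A:\ip{\ba}{\bp_t}\le\theta\}.
\]
Then $\nm{\bp_T}\le K\theta$, where $K:=2H(1+2HM)^{|A|}$.
\end{lem}

\begin{proof}
Choose $n\in\{0,\dots,T\}$ maximizing $\nm{\bp_n}$. For $0\le t\le n$, define
\[
\mu_t:=\max\Bigl(\{\theta\}\cup
\bigl\{\ip{\ba}{\bp_n}:\ba\in A_{t+1}\cup\dots\cup A_n\bigr\}\Bigr),
\]
so that $\theta=\mu_n\le\mu_{n-1}\le\dots\le\mu_0$. The vector $\bp_n-\bp_t$
lies in $\cone(A_{t+1}\cup\dots\cup A_n)$, so Lemma~\ref{lem:cara} gives
$\ip{\bp_n-\bp_t}{\bp_n}\le H\mu_t\nm{\bp_n-\bp_t}$. By the choice of $n$,
\[
\nm{\bp_n-\bp_t}^2
=2\ip{\bp_n-\bp_t}{\bp_n}+\nm{\bp_t}^2-\nm{\bp_n}^2
\le2H\mu_t\nm{\bp_n-\bp_t},
\]
and hence
\begin{equation}\label{equ:dist}
\nm{\bp_n-\bp_t}\le2H\mu_t.
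\end{equation}
For $1\le t\le n$ and $\ba\in A_t$, it follows that
\[
\ip{\ba}{\bp_n}=\ip{\ba}{\bp_t}+\ip{\ba}{\bp_n-\bp_t}
\le\theta+2HM\mu_t\le(1+2HM)\mu_t.
\]
Thus $\mu_{t-1}\le(1+2HM)\mu_t$. Each $\mu_t$ equals $\theta$ or one of the
numbers $\ip{\ba}{\bp_n}$ with $\ba\in A$. The monotone sequence
$\mu_n,\dots,\mu_0$ therefore increases strictly at most $|A|$ times, and
$\mu_0\le(1+2HM)^{|A|}\theta$. Now \eqref{equ:dist} at $t=0$ gives
$\nm{\bp_T}\le\nm{\bp_n}\le2H\mu_0\le K\theta$.
\end{proof}

\section{Proofs for Section~\ref{sec:ib}}\label{app:proof}

\subsection{Growth along the max-margin direction}\label{app:v}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{itm:v}]
By \eqref{equ:facts}, $m$ is a minimum of linear functions, so it is
superadditive and positively homogeneous. For any $\bw$ and $\varepsilon>0$,
the definition of $\gamma$ and the inequality $\sqrt{x}\le(1+x)/2$ give
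\[
\gamma+\varepsilon\,m(\bw)\le m(\bu+\varepsilon\bw)
\le\gamma\nm{\bu+\varepsilon\bw}
\le\gamma\Bigl(1+\varepsilon\ip{\bu}{\bw}
+\frac{\varepsilon^2}{2}\nm{\bw}^2\Bigr).
\]
Subtracting $\gamma$, dividing by $\varepsilon$ and letting $\varepsilon\to0$,
we obtain
\begin{equation}\label{equ:support}
m(\bw)\le\gamma\ip{\bu}{\bw}.
\end{equation}
So at each step some $i$ has $m_i(\bw_t)\le\gamma v_t$. With \eqref{equ:gd}
and \eqref{equ:facts}, this yields
\begin{equation}\label{equ:incr}
v_{t+1}-v_t\ge\eta\gamma\sum_{i=1}^N\lambda_{i,t}
\ge\frac{\eta\gamma}{1+e^{\gamma v_t}}>0.
\end{equation}
In particular $v_t\ge0$ for all $t$. Using $e^x-1\ge x$, we get
\[
e^{\gamma v_{t+1}}-e^{\gamma v_t}
\ge\gamma e^{\gamma v_t}(v_{t+1}-v_t)
\ge\frac{\eta\gamma^2}{1+e^{-\gamma v_t}}
\ge\frac{\eta\gamma^2}{2}.
\]
Summing gives $e^{\gamma v_t}\ge1+\eta\gamma^2t/2$.
\end{proof}

\subsection{Estimate on the orthogonal component}\label{app:r}

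\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{itm:r}]
Let $A:=P(Z)$, a finite set of vectors of norm at most $M$, and let $K$ be its
constant from Lemma~\ref{lem:cycling}. Put $\ba_{i,t}:=P\bz_{i,t}\in A$.
Projecting \eqref{equ:gd} gives
\begin{equation}\label{equ:rsum}
\br_t=\sum_{s<t}\sum_{i=1}^N\eta\lambda_{i,s}\,\ba_{i,s}.
\end{equation}
Since $v_t\ge0$, \eqref{equ:facts} gives
$m_i(\bw_t)=v_t\ip{\bz_{i,t}}{\bu}+\ip{\ba_{i,t}}{\br_t}
\ge\gamma v_t+\ip{\ba_{i,t}}{\br_t}$, so
\begin{equation}\label{equ:weight}
\lambda_{i,t}\le e^{-m_i(\bw_t)}
\le e^{-\gamma v_t}\,e^{-\ip{\ba_{i,t}}{\br_t}}.
\end{equation}
Fix $T\ge3$ and let $B:=1+\eta+4/\gamma^2$. By \ref{itm:v} and $\ln T\ge1$,
\begin{equation}\label{equ:harm}
\sum_{t<T}\eta e^{-\gamma v_t}
\le\eta+\frac{2}{\gamma^2}\sum_{t=1}^{T-1}\frac1t
\le\eta+\frac{2}{\gamma^2}(1+\ln T)\le B\ln T.
\end{equation}

Call a pair $(i,t)$ with $0\le t<T$ \emph{kept} if
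$\ip{\ba_{i,t}}{\br_t}\le\ln(B\ln T)$, and \emph{deleted} otherwise. By
\eqref{equ:weight} and \eqref{equ:harm},
\[
\sum_{(i,t)\text{ deleted}}\eta\lambda_{i,t}
\le\frac{N}{B\ln T}\sum_{t<T}\eta e^{-\gamma v_t}\le N.
\]
For $0\le t\le T$, let $\bp_t$ be the sum \eqref{equ:rsum} restricted to the
kept pairs. Then $\bp_0=\bzero$ and
\begin{equation}\label{equ:close}
\nm{\br_t-\bp_t}\le NM.
\end{equation}
Also $\nm{\bp_{t+1}-\bp_t}\le\eta NM$ for $t<T$, because $\lambda_{i,t}<1$.
Every kept pair $(i,t)$ therefore satisfies
\[
\ip{\ba_{i,t}}{\bp_{t+1}}
\le\ip{\ba_{i,t}}{\br_t}+M\nm{\bp_{t+1}-\br_t}
\le\ln(B\ln T)+(1+\eta)NM^2=:\theta.
\]
The step $\bp_{t+1}-\bp_t$ is a nonnegative combination of these vectors
$\ba_{i,t}$, and $\theta>0$, so Lemma~\ref{lem:cycling} applies. Together with
\eqref{equ:close} and $\ln B\le\eta+4/\gamma^2$, it gives
\[
\nm{\br_T}\le K\theta+NM\le K\ln\ln T+C(1+\eta),
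\qquad C:=K\Bigl(1+\frac{4}{\gamma^2}+NM^2\Bigr)+NM.
\]
Neither $K$ nor $C$ depends on $T$ or $\eta$. The second inequality in
\ref{itm:r} holds because $\ln\ln T\ge\ln\ln3>0$.
\end{proof}

\subsection{Convergence rate of the direction}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{itm:rate}]
For $t\ge1$ we have $0<v_t\le\nm{\bw_t}\le v_t+\nm{\br_t}$. Hence
\[
\Bigl\lVert\frac{\bw_t}{\nm{\bw_t}}-\bu\Bigr\rVert_2
=\frac{\bigl\lVert\br_t-(\nm{\bw_t}-v_t)\bu\bigr\rVert_2}{\nm{\bw_t}}
\le\frac{2\nm{\br_t}}{v_t}.
\]
For $t\ge3$, parts \ref{itm:v} and \ref{itm:r} bound the right-hand side by
$2\gamma C_{\br}\ln\ln t\,/\ln(1+\eta\gamma^2t/2)$, which is
$\CO(\ln\ln t/\ln t)$.
\end{proof}

\subsection{Arbitrary initialization}\label{app:init}

Let $\bw_0\in\BR^d$ be arbitrary. Inequality \eqref{equ:incr} does not use the
initialization. It shows that $v_t$ is increasing, and that it gains at least
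$\eta\gamma/2$ per step while it is negative. After discarding finitely many
steps and renumbering, we may therefore assume $v_0\ge0$. The proof of
\ref{itm:v} is then unchanged, since $e^{\gamma v_0}\ge1$.

In the proof of \ref{itm:r}, the right-hand side of \eqref{equ:rsum} gains the
term $\br_0$, which we leave out of $\bp_t$. The bound \eqref{equ:close} grows
by $\nm{\br_0}$, and $\theta$ grows by $M\nm{\br_0}$. Thus, for $T\ge3$,
\[
\nm{\br_T}\le K\ln\ln T+C(1+\eta)+(1+KM)\nm{\br_0},
\]
and the rate $\CO(\ln\ln t/\ln t)$ follows as in Appendix~\ref{app:rate}.

\end{document}
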